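# A worst-case cube root threshold for the number of samples in semiparametric biased sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large sample theory of biased sampling was developed by Gill, Vardi and Wellner for known weight functions, and by Gilbert for weights involving an unknown parameter $\theta$. It keeps the number $s$ of samples fixed as the total sample size $n$ grows. Here we determine how fast $s$ may grow when the weights are log-linear in $\theta$ with bounded scores, the efficient information for $\theta$ is bounded away from zero, and nothing else is assumed about the overlap of the samples. The information bound is uniformly attainable for every sequence of such designs if and only if $s=o(n^{1/3})$.

The obstruction applies to all estimators. For $s\ge Cn^{1/3}$ we construct designs whose minimax error is at least of order $\min\{1,n^{-1/2}\exp(cs/n^{1/3})\}$. Thus uniform consistency can be impossible once $s$ is a large multiple of $n^{1/3}\log n$. Below the threshold, conditional maximum likelihood is efficient. When a fixed fraction of the data is unbiased, the same efficiency threshold governs bounded linear functionals of the underlying distribution, whereas $s=o(n)$ suffices if $\theta$ is known.

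*Key words and phrases.* Conditional likelihood, generalized logistic regression, incidental parameters, information bound, minimax lower bound, selection bias models.

## 1. Introduction: biased sampling models with many samples

In the biased sampling model of Vardi (1985), as extended by Gilbert, Lele and Vardi (1999), one observes independent copies $X_k=(I_k,Y_k)$, $k=1,\dots,n$, of a pair with law
$$P_{\theta,G}(I=i,\ Y\in dy)=\lambda_i\,\frac{w_i(y,\theta)\,G(dy)}{\int w_i(u,\theta)\,G(du)},\qquad i=1,\dots,s. \tag{1.1}$$
The unknowns are $\theta\in\mathbb R^d$ and a probability measure $G$ on a space $\mathbf Y$. The denominators are assumed positive and finite. Throughout, $d$ is fixed, $s\ge2$, and
$$w_i(y,\theta)=v_i(y)\exp\{\theta^Th(i,y)\},\qquad v_i\ge0,\quad h(i,y)\in[0,1]^d. \tag{1.2}$$
The known objects $\mathbf Y$, $s$, $\lambda_i>0$, $v_i$ and $h$ make up the *design*.

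For a fixed design satisfying regularity conditions, Gilbert (2000) proved that the maximum likelihood estimator of $(\theta,G)$ attains the information bound. This extended the theory of Gill, Vardi and Wellner (1988) for known $\theta$. Gilbert's Section 3 explains the absence of an incidental parameter problem by a reduction of the likelihood to $d+s-1$ dimensions. Apart from connectedness, the overlap of the samples affects his result for $\theta$ only through the efficient information. We ask how far such a theory can be taken when $s$ grows. Two examples show the range of designs involved.

**EXAMPLE 1.1** (Generalized logistic regression with many arms). If all $v_i$ are positive and $w_s\equiv1$, then (1.2) is a generalized logistic regression model in the sense of Gilbert's equation (1.5), with offsets $\log v_i$. Sample $s$ is unbiased. The offsets can describe selection rules that concentrate the other samples on different parts of $\mathbf Y$.

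**EXAMPLE 1.2** (Sampling through small windows). Suppose sample $i$ sees two points, a tail $t_i$ with weight $1$ and a head $u_i$ with weight $\exp(o_i+\theta\ell_i)$, where $\ell_i\in\{0,1\}$. We call such a sample a *coin*. With $\gamma(y)=\log G\{y\}$, its log odds of heads are
$$x_i=o_i+\theta\ell_i+\gamma(u_i)-\gamma(t_i). \tag{1.3}$$
This is a paired comparison model with an order effect. Information about $\theta$ comes from the cycles of the graph whose edges are the coins.

We show that, in the worst case over designs with information bounded below, the threshold for efficiency is $s=o(n^{1/3})$. The main result, Theorem 4.1, concerns what happens just above it. There is a design with $s$ of order $n^{1/3}\log n$ in which no test reliably distinguishes $\theta=0$ from $\theta=1$, although the information per observation is at least $1/32$ under both hypotheses. The information bound would suggest a standard error below $6/\sqrt n$. Every sample in this design has expected size at least of order $n^{2/3}/\log n$, and half of the observations are expected to be unbiased.

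### 1.1. Earlier work

Later efficiency and limit theorems for related multisample models, such as Osius (2009), Hirose and Lee (2012) and Zhang and Chen (2023), also fix the number of samples. Luo and Tsai (2012) allow a separate exponential tilt for each observation, within one fixed regression model.

The classical difficulties with many strata arise when the strata are small [Neyman and Scott (1948); Breslow (1981)]. For regular strata of equal size with separate nuisance parameters, profile likelihood tolerates $o(n^{1/2})$ strata and modified profile likelihood tolerates $o(n^{3/4})$ [Sartori (2003)].

Ritov and Bickel (1990) and Robins and Ritov (1997) showed that finite information bounds may be unattainable when the nuisance parameter is infinite-dimensional. In our examples the whole parameter has dimension less than $2s$. To our knowledge, no threshold for the number of samples has been published for (1.1).

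### 1.2. Conditional maximum likelihood estimation

Let $N=(N_1,\dots,N_s)$ be the vector of sample sizes, and let $\mathcal F_n$ be the $\sigma$-field generated by $Y_1,\dots,Y_n$ and $N$. Given $\mathcal F_n$, the labels $(I_1,\dots,I_n)$ have law
$$\pi_\theta(\sigma)\propto\prod_{k=1}^nw_{\sigma_k}(Y_k,\theta)$$
on the assignments $\sigma\in\{1,\dots,s\}^n$ with counts $N$. This law does not involve $G$. It is the conditional, or permutation, likelihood of Andersen (1970) and Kalbfleisch (1978).

Let $\tilde\theta_n$ maximize $\pi_\theta(I_1,\dots,I_n)$. When $w_s\equiv1$, estimate $G(f)=\int f\,dG$ by $\tilde G_n(f,\tilde\theta_n)$, where
$$\tilde G_n(f,\theta)=\frac1{N_s}\sum_{k=1}^n\pi_\theta(\sigma_k=s)f(Y_k).$$
Either estimator is set to zero when it is undefined.

Section 2 explains the source of the exponent $1/3$ and fixes notation. Section 3 gives the information bounds and an inequality for the information lost by conditioning. Lower bounds are stated in Section 4 and efficiency results in Section 5. Section 6 returns to the examples and describes the least favorable design. Section 7 contains the proofs, and Section 8 lists open problems.

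## 2. Preliminaries: the source of the cube root

Join two points of $\mathbf Y$ by a path of $L$ coins with $\ell_i=1$, and also by $m$ short branches whose coins do not involve $\theta$. Around each cycle formed by the path and a branch, the signed log odds add up to $L\theta$ plus a known constant. To obtain total information of order $n$ about $\theta$, the branches need to supply only $n/L^2$ about $L\theta$. When $L$ and $m$ are both of order $s$, this requires about $n/s^3$ informative observations per branch.

At $s^3\approx n$, therefore, a cycle can be essential to the information bound and yet be barely observed. We show that such a cycle can be imitated by one that places no restriction on $\theta$. The efficiency proof shows that no design is worse, because a simple path can visit at most $s$ samples.

### 2.1. Notation

Let $P$ be any law of $(I,Y)$, and put $r_i(y)=P(I=i\mid Y=y)$. Functions of the form $a(i)+b(y)$ are called *additive*. The sum of an additive function over the data is $\mathcal F_n$-measurable. Write $\Pi$ for the orthogonal projection of $L_2(P)$ onto the closed subspace of additive functions, and put $\psi_g=g-\Pi g$.

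The *span* of a bounded function $g(i,y)$ is the seminorm
$$B(g)=\sup\Big|\sum_{t=1}^j\{g(i_{t-1},y_t)-g(i_t,y_t)\}\Big|. \tag{2.1}$$
The supremum runs over $j\ge1$, distinct $i_0,\dots,i_j$, and arbitrary $y_1,\dots,y_j$. If $0\le g\le1$, then $B(g)\le s-1$. If $g$ vanishes outside one sample, then $B(g)\le2\sup|g|$.

We write $e_i$ for the unit vectors, $\mathrm{Id}$ for an identity matrix, and $\Phi$ for the standard normal distribution function.

## 3. Information bounds

### 3.1. Bounds for $\theta$ and $G$

The score for $\theta$ is $h-E(h\mid I)$, and the scores for $G$ are $b(Y)-E\{b(Y)\mid I\}$. Hence the efficient score and information of Gilbert (2000, Theorem 4.1) are
$$\psi=\psi_h,\qquad J=J(\theta,G)=E\psi\psi^T.$$

If $w_s\equiv1$ and $f$ is bounded, then $G(f)=E\{f(Y)\mid I=s\}$ has the gradient
$$g_f(i,y)=\lambda_s^{-1}1\{i=s\}\{f(y)-G(f)\}.$$
Projecting it onto the tangent space gives the efficient influence function. This is $\Pi g_f$ when $\theta$ is known, and
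$$\varphi_f=\Pi g_f+E(g_f\psi^T)J^{-1}\psi$$
when $\theta$ is unknown.

Now let the design depend on $n$. A sequence or subsequence of parameters $(\theta_n,G_n)$ is *nondegenerate* if the smallest eigenvalue of $J$ stays bounded away from zero.

- An estimator of $\theta$ is *uniformly efficient* if $(nJ)^{1/2}(\hat\theta_n-\theta_n)\to_dN(0,\mathrm{Id})$ along every nondegenerate sequence.
- An estimator $T_n$ of $G(f_n)$ is *uniformly efficient* if $\sqrt n\{T_n-G_n(f_n)\}/(E\varphi_{f_n}^2)^{1/2}\to_dN(0,1)$ along every nondegenerate sequence on which $E\varphi_{f_n}^2$ stays bounded away from zero.

### 3.2. Information lost by conditioning

**THEOREM 3.1** (Information in the margins). *For every law $P$ on $\{1,\dots,s\}\times\mathbf Y$, every bounded measurable $g$ and every $n$,*
$$E\Big(E\Big[\sum_{k=1}^n\psi_g(X_k)\,\Big|\,\mathcal F_n\Big]\Big)^2\le20\,B(g)\,\big(sn\,E\psi_g^2\big)^{1/2}. \tag{3.1}$$

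For $d=1$ and $g=h$, the left side is the difference between $nJ$ and the expected information in the conditional likelihood. The fraction lost is thus at most $20\{s^3/(nJ)\}^{1/2}$.

**REMARK 3.1.** The closest earlier result is the first-order expansion of Harchaoui, Liu and Pal (2020) for conditional expectations given two empirical margins. It concerns a fixed law with a square-integrable density and a spectral gap. Duan, Lyu and Powell (2026) give convergence rates for Poisson tables conditioned on their margins, under bounded density ratios. Inequality (3.1) requires neither a spectral gap nor a density bound.

## 4. Lower bounds for arbitrary estimators

Call a design *standard* if $d=1$, $\mathbf Y$ is finite, all weights are strictly positive, $w_s\equiv1$, $\lambda_s=1/2$, and $\lambda_i\ge1/(8s)$ for all $i$. These are instances of Example 1.1. Given the labels, they are finite-dimensional exponential families. When $G$ has full support and $J>0$, Gilbert's conclusions hold for them as $n\to\infty$ with the design fixed.

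**THEOREM 4.1** (Minimax lower bound for $\theta$). *There are absolute constants $c,C>0$ with the following property. Let $0<\kappa\le1/32$, $n\kappa\ge C$ and $s\ge C(n\kappa)^{1/3}$, and put*
$$\delta=\min\Big\{1,\ \frac1{\sqrt{n\kappa}}\exp\Big(\frac{cs}{(n\kappa)^{1/3}}\Big)\Big\}.$$
*There is a standard design with $s$ samples in which every estimator $\hat\theta$ satisfies*
$$P^n_{\theta,G}\big(|\hat\theta-\theta|\ge\delta/2\big)\ge1/3$$
*for some $\theta\in\{0,\delta\}$ and some $G$ of full support with $J(\theta,G)\ge\kappa$.*

**COROLLARY 4.1.** *In each case below there are standard designs with $s_n$ samples for which the conclusion holds.*

*(i) If $\limsup s_n/n^{1/3}>0$, no estimator of $\theta$ is uniformly efficient.*

*(ii) If $s_n/n^{1/3}\to\infty$, no estimator is $\sqrt n$-consistent uniformly over $\{(\theta,G):0\le\theta\le1,\ J\ge1/32\}$.*

*(iii) If $s_n\ge C'n^{1/3}\log n$, for a large absolute constant $C'$, no estimator is uniformly consistent over that set.*

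The unbiased sample always provides a $\sqrt n$-consistent estimator of a bounded functional $G(f)$. Efficiency for $G$ nevertheless fails at the same point.

**THEOREM 4.2** (Lower bound for $G$). *If $\limsup s_n/n^{1/3}>0$, there are standard designs with $s_n$ samples and indicator functions $f_n$ for which no estimator of $G(f_n)$ is uniformly efficient.*

**REMARK 4.1.** These are worst-case statements. The designs change with $n$, and some of their weight ratios are extremely large. The results do not restrict $s$ under stronger assumptions, such as uniformly comparable weights. They show that beyond $n^{1/3}$ samples some assumption of this kind must be added to a bound on the information.

## 5. Asymptotic behavior of $(\tilde\theta_n,\tilde G_n)$

In this section the design and the true $(\theta,G)$ may both depend on $n$. Let $\kappa_n>0$ be the smallest eigenvalue of $J$. Let $B_n\le s-1$ be the largest span of a coordinate of $h$.

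**THEOREM 5.1** (Efficiency of $\tilde\theta_n$). *Suppose $sB_n^2=o(n\kappa_n)$, as holds when $s^3=o(n\kappa_n)$. Then $\tilde\theta_n$ is a maximizer with probability tending to one, and*
$$(nJ)^{1/2}(\tilde\theta_n-\theta)=(nJ)^{-1/2}\sum_{k=1}^n\psi(X_k)+o_p(1)\to_dN(0,\mathrm{Id}).$$

**THEOREM 5.2** (Efficiency of $\tilde G_n$). *Suppose $w_s\equiv1$ and $\liminf\lambda_s>0$, and let $f=f_n$ satisfy $|f|\le1$.*

*A. If $s=o(n)$, then at the true $\theta$, with no condition on $J$,*
$$\tilde G_n(f,\theta)-G(f)=\frac1n\sum_{k=1}^n\Pi g_f(X_k)+o_p(n^{-1/2}).$$

*B. If $sB_n^2=o(n\kappa_n)$, then*
$$\tilde G_n(f,\tilde\theta_n)-G(f)=\frac1n\sum_{k=1}^n\varphi_f(X_k)+o_p(n^{-1/2}).$$

**COROLLARY 5.1** (The threshold). *For a sequence $s_n\ge2$, the following are equivalent.*

*(a) $s_n=o(n^{1/3})$.*

*(b) For each $d$, every sequence of designs (1.2) with $s_n$ samples admits a uniformly efficient estimator of $\theta$.*

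*(c) Every sequence of standard designs with $s_n$ samples admits a uniformly efficient estimator of $G(f_n)$ whenever $|f_n|\le1$.*

**REMARK 5.1.** By part A, the information bound of Gill, Vardi and Wellner remains attainable with $o(n)$ samples, provided a fixed fraction of the data is unbiased. One unknown scalar in the weights reduces this range to $o(n^{1/3})$.

## 6. Examples and applications

**EXAMPLE 6.1** (Example 1.1 continued). Suppose $h(i,\cdot)=0$ for all but $b$ of the samples. Grouping the terms of (2.1) by sample gives $B_n\le b$. Theorem 5.1 then requires only $sb^2=o(n\kappa_n)$, whatever the offsets are. If $b$ is fixed and the information is bounded below, $o(n)$ further samples with known selection rules can be used efficiently.

**EXAMPLE 6.2** (Example 1.2 continued; the least favorable network). Fix $\delta\in(0,1]$ and integers $m\ge2$, $q\ge1$ with
$$s\ge8mq,\qquad n\ge12mq^2. \tag{6.1}$$
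Put $L=mq$ and $n'=n+n^{2/3}$. The design has three distinguished points $y^-,y^+,y^*$. The paths below are directed from tails to heads and have disjoint interiors.

1. The *backbone* is a path of $L$ coins from $y^-$ to $y^+$. Each has $\ell_i=1$, $o_i=0$ and $\lambda_i=1/(4L)$.

2. There are $2m$ *branches* from $y^-$ to $y^+$. Each is a path of $2q+1$ coins with $\ell_i=0$, grouped into $q$ *pairs* and one *marker*. All offsets are zero, except that $m$ of the markers have offset $L\delta$. Each branch coin also gives weight $1$ to a private point, its *blank*, which no other sample sees. Its selection probability is $\lambda_i=1/(8s)+q/(16n')$.

3. The remaining samples are *side coins* from $y^-$ to $y^*$, with $\ell_i=o_i=0$. One of them is sample $s$, with $\lambda_s=1/2$. The others share the remaining probability equally.

There are at most $6mq$ branch coins. By (6.1), their total probability is at most $3/32+1/32=1/8$, and there are at least two side coins. The side coins other than sample $s$ have total probability at least $1/8$. Hence every $\lambda_i\ge1/(8s)$. The sample space has fewer than $2s$ points.

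The zero weights will be removed at the end of the proof of Theorem 4.1.

## 7. Proofs

We begin with the lower bounds. The use of priors with matching moments goes back to Lepski, Nemirovski and Spokoiny (1999). The following Chebyshev construction is of the kind used by Wu and Yang (2019).

**LEMMA 7.1.** *For each $q\ge1$ there are finitely supported probability measures $\nu_0$ on $[1/(10q^2),1/2]$ and $\nu_1$ on $[0,1/2]$ that have the same first $q$ moments and satisfy $\nu_1\{0\}\ge1-e^{-1}$.*

**PROOF OF LEMMA 7.1.** Let $a=\frac12\tanh^2\{1/(2q)\}$. Concavity of $\tanh$ gives $a\ge1/(10q^2)$. The increasing affine map of $[-1,1]$ onto $[a,1/2]$ sends $-\cosh(1/q)$ to $0$. Let $z_j$ be the image of $\cos(j\pi/q)$, $j=0,\dots,q$.

Lagrange interpolation gives numbers $\beta_j$ with $F(0)=\sum\beta_jF(z_j)$ for all polynomials $F$ of degree at most $q$. The $\beta_j$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial $T_q$ at $\cos(j\pi/q)$. Therefore
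$$\sum\beta_j=1,\qquad\sum|\beta_j|=T_q(\cosh(1/q))=\cosh1.$$
Put $\beta=\sum\beta_j^+=(1+\cosh1)/2$. Let $\nu_0$ give mass $\beta_j^+/\beta$ to $z_j$. Let $\nu_1$ give mass $\beta_j^-/\beta$ to $z_j$, and mass $1/\beta>1-e^{-1}$ to zero. □

For discrete laws, write $\mathrm{TV}$ for total variation distance, $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$. We use subadditivity of $H^2$ over products, and the elementary inequalities
$$\mathrm{TV}\le H,\qquad H^2\le\Delta\le2H^2,\qquad\Delta\le2\,\mathrm{TV}.$$

**PROOF OF THEOREM 4.1.** Use Example 6.2 with
$$m=\lceil32(n\kappa)^{1/3}\rceil\le33(n\kappa)^{1/3}.$$
The value of $q$ is chosen in Step 5. Steps 1–4 apply to any $q$ satisfying (6.1) and exceeding an absolute constant, and to any $\delta\in(0,1]$.

*Step 1: two priors.* For each $\theta\in\{0,\delta\}$ we choose $G$ at random by prescribing the log odds (1.3), conditional on no blank. Make all backbone and side coins fair. Then $\gamma(y^+)-\gamma(y^-)=-L\theta$.

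On a branch with marker offset $o$, the only constraint is that the log odds sum to $x=o-L\theta$. Let $x'$ be the sum required by the other value of $\theta$, so that $|x-x'|=L\delta$. Independently, make each branch *intact* or *broken*, with probability $1/2$ each.

- On an intact branch, draw $p_1,\dots,p_q$ independently from $\nu_0$. Give the coins of pair $j$ head probabilities $p_j$ and $1-p_j$, and give the marker log odds $x$.
- On a broken branch, draw $(p_1,\dots,p_q)$ from $\nu_1^{\otimes q}$ conditioned to contain a zero, and give the marker log odds $x'$. Treat pairs with $p_j>0$ as before. For a large number $M$, give the first pair with $p_j=0$ log odds $(-M,\ M+x-x')$. Give any other such pair log odds $(-M,M)$.

In both cases the log odds sum to $x$. Finally, choose $\gamma$ at the blanks so that
$$\rho_i:=P(I=i,\ Y\text{ is not a blank})=q/(16n')$$
for every branch coin. For the other coins, $\rho_i=\lambda_i$. After normalization, this defines a finitely supported prior on distributions $G$ of full support.

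*Step 2: the information is large.* Parametrize the model by $(\theta,\gamma)$, with $\gamma$ taken modulo constants. Let $c_i$ be $\rho_i$ times the variance of a nonblank toss of coin $i$. The Fisher information in the direction $(\tau,\xi)$ is
$$\mathcal Q(\tau,\xi)=\sum_i\lambda_i\operatorname{Var}\{\tau h(i,Y)+\xi(Y)\mid I=i\}\ge\sum_ic_i\{\tau\ell_i+\xi(u_i)-\xi(t_i)\}^2, \tag{7.1}$$
and $J=\min_\xi\mathcal Q(1,\xi)$.

Under either hypothesis, exactly $m$ branches have $x=0$. Let $m'$ be the number of these that are intact. By Hoeffding's inequality, the *good event* $\{m'\ge m/4\}$ has prior probability at least $1-e^{-m/8}$. Each coin on these $m'$ branches has
$$c_i\ge\frac q{32n}\cdot\frac1{20q^2}=\frac1{640nq}.$$

Set $\zeta_i=1$ on the backbone, $\zeta_i=-1/m'$ on these branches, and $\zeta_i=0$ elsewhere. Telescoping gives
$$\sum_i\zeta_i\{\tau\ell_i+\xi(u_i)-\xi(t_i)\}=\tau L.$$
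On the good event,
$$\sum_i\frac{\zeta_i^2}{c_i}\le16L^2+\frac4m\cdot3q\cdot640nq=L^2\Big(16+\frac{7680\,n}{m^3}\Big)\le\frac{3L^2}{4\kappa}.$$
By the Cauchy–Schwarz inequality, the backbone and branches contribute at least $4\kappa\tau^2/3$ to (7.1). In particular, $J\ge4\kappa/3$, whatever the value of $M$.

The full Fisher matrix is also nonsingular on the good event. Indeed, $\mathcal Q=0$ forces $\tau=0$, and then connectedness forces $\xi$ to be constant.

*Step 3: the mixtures are close.* Let the sample size be Poisson with mean $n'$, and pass to the limit $M\to\infty$. The data from different branches are then independent under each prior. They are also independent of the blanks, the backbone and the side coins, whose laws are the same under both hypotheses. Each branch coin has a Poisson number of nonblank tosses, with mean $q/16$.

Let $\mu$ and $\omega$ be the laws of the data from the $q$ pairs of an intact and of a broken branch. Given the numbers of tosses of its two coins, with total at most $q$, the probability of any outcome of pair $j$ is a polynomial in $p_j$ of degree at most $q$. The total exceeds $q$ with probability at most $(e/8)^q\le e^{-q}$. The conditioning in the definition of a broken branch removes probability at most $e^{-q}$. Lemma 7.1 therefore gives
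$$\mathrm{TV}(\mu,\omega)\le(q+1)e^{-q}.$$

Let $R_x$ be the law of the data from a marker with log odds $x$. For one toss, the Hellinger distance between log odds $x$ and $x'$ is at most $|x-x'|/4$. Hence $H^2(R_x,R_{x'})\le qL^2\delta^2/256$.

Under the two hypotheses, a branch has the laws
$$S=\tfrac12(\mu\otimes R_x+\omega\otimes R_{x'}),\qquad S'=\tfrac12(\mu\otimes R_{x'}+\omega\otimes R_x).$$
Both their sum and their difference factorize:
$$S\pm S'=\tfrac12(\mu\pm\omega)\otimes(R_x\pm R_{x'}).$$
Consequently,
$$H^2(S,S')\le\Delta(S,S')=\tfrac12\Delta(\mu,\omega)\,\Delta(R_x,R_{x'})\le\frac{q(q+1)e^{-q}L^2\delta^2}{128}.$$
Summing over the $2m$ branches bounds the squared Hellinger distance between the mixtures by
$$\frac{m^3q^3(q+1)e^{-q}\delta^2}{64}\le562\,n\kappa\delta^2q^3(q+1)e^{-q}.$$
For $q$ above an absolute constant, their total variation distance is thus at most
$$\tfrac1{10}\,\delta\sqrt{n\kappa}\,e^{-q/4}. \tag{7.2}$$

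*Step 4: passage to a standard design.* The Poisson sample has fewer than $n$ observations with probability at most $2n^{-1/3}$. Returning to sample size $n$ therefore adds at most $4n^{-1/3}$ to (7.2). Conditioning both priors on their good events adds at most $2e^{-m/8}$.

Now take $M$ large but finite. Then replace every zero value $v_i(y)$ by $\eta>0$, with $h(i,y)=0$ at these places. As $\eta\to0$, the cell probabilities and Fisher matrices converge at each of the finitely many parameters in the priors. The limiting matrices are nonsingular. We can therefore choose $M$, and then $\eta$, so that $J\ge\kappa$ at all these parameters and the distance increases by at most $1/n$.

Finally, divide every weight function by $v_s$, and replace $G$ by the probability measure proportional to $v_sG$. This changes neither the laws (1.1) nor the information, and it makes $w_s\equiv1$. The design is now standard. The distance between the two mixtures is at most
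$$\tfrac1{10}\,\delta\sqrt{n\kappa}\,e^{-q/4}+4n^{-1/3}+2e^{-m/8}+n^{-1}. \tag{7.3}$$

*Step 5: choice of $q$.* Take $c=1/2112$ and
$$q=\min\Big\{\Big\lfloor\frac s{264(n\kappa)^{1/3}}\Big\rfloor,\ \lceil2\log(n\kappa)\rceil\Big\}.$$
If $C$ is large enough, then $q$ is large enough for (7.2), condition (6.1) holds, and $\delta\sqrt{n\kappa}\le e^{q/4}$. After increasing $C$ if necessary, (7.3) is at most $1/3$.

The test that compares $\hat\theta$ with $\delta/2$ then has prior-averaged error probabilities summing to at least $2/3$. Hence it errs with probability at least $1/3$ at some parameter in one of the priors. □

**PROOF OF COROLLARY 4.1.** For (ii) and (iii), take $\kappa=1/32$. For (i), suppose $s_n\ge\varepsilon n^{1/3}$ along a subsequence. Fix $\kappa\le1/32$ so small that $\varepsilon\kappa^{-1/3}\ge C$ and $\exp(c\varepsilon\kappa^{-1/3})\ge4$. For large $n$ we have $\delta\ge4/\sqrt{n\kappa}$. Theorem 4.1 gives a nondegenerate sequence along which
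$$P\big(\sqrt{nJ}\,|\hat\theta_n-\theta|\ge2\big)\ge1/3>2\Phi(-2).\qquad\square$$

**PROOF OF THEOREM 4.2.** Work along a subsequence with $s_n\ge\varepsilon n^{1/3}$. Repeat Steps 1–4 with a small fixed $\kappa$, with $q=\lfloor\varepsilon\kappa^{-1/3}/264\rfloor$, and with $\delta=n^{-1/2}$. Condition (6.1) holds for large $n$.

Make two changes. Give $\ell_i=1$ to the side coins other than sample $s$, and in the priors set $\gamma(y^*)-\gamma(y^-)=-\theta$. Those side coins remain fair. Sample $s$ now has log odds $-\theta$, and its head probability is the target. After Step 4 this target is $G\{y^*\}$.

Consider directions with $\xi(y^*)-\xi(y^-)=1$. By Step 2, on the good event,
$$\mathcal Q(\tau,\xi)\ge\kappa\tau^2+\tfrac1{32}(\tau+1)^2+\tfrac18-o(1)\ge\tfrac18+\tfrac\kappa2-o(1).$$
The direction that moves only $\gamma(y^*)$ has $\mathcal Q\le1/4$. The derivative of the target along all these directions is $1/4+o(1)$. Its efficient variance therefore lies between $1/4-o(1)$ and $1/(2+8\kappa)+o(1)$.

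The target, its gradient and the inverse Fisher matrix are continuous in $\eta$. We may thus choose $\eta$ in Step 4 so that these bounds persist and
$$G\{y^*\}=\tfrac12-\tfrac\theta4+o(n^{-1/2})$$
throughout both priors. Comparing a uniformly efficient estimator with $1/2-\delta/8$ would give a test whose errors sum to at most
$$2\Phi\big(-\sqrt{2+8\kappa}/8\big)+o(1). \tag{7.4}$$

On the other hand, sample $s$ consists of a Poisson number of tosses with mean $n'/2$, and its log odds are $0$ or $-n^{-1/2}$. Its log likelihood ratio is asymptotically normal with variance $1/8$. The distance between its two laws therefore tends to $1-2\Phi(-\sqrt2/8)$. By (7.3), all other contributions to the distance total at most $e^{-q/4}+o(1)$. Every test thus has errors summing to at least
$$2\Phi(-\sqrt2/8)-e^{-q/4}-o(1).$$

As $\kappa\to0$, we have $e^{-q/4}=o(\kappa)$, while the difference between the two normal probabilities is of exact order $\kappa$. For small $\kappa$ this contradicts (7.4). □

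Theorem 3.1 rests on three lemmas. The first uses the standard decomposition of an electrical current into paths; see Lyons and Peres (2016, Chapters 2 and 3).

**LEMMA 7.2.** *There is a version of $\psi_g$ with $B(\psi_g)\le2B(g)$, $\sup|\psi_g|\le2B(g)$, and $\sum_ir_i(y)\psi_g(i,y)=0$ for all $y$.*

**PROOF OF LEMMA 7.2.** Write $g_i=g(i,\cdot)$. Minimizing first over functions of $y$ gives
$$\psi_g(i,y)=g_i(y)-a_i-\sum_jr_j(y)\{g_j(y)-a_j\},$$
where $a$ minimizes $\sum_{i<j}E\{r_ir_j(g_i-g_j-a_i+a_j)^2\}$.

Form a network on $\{1,\dots,s\}$ with conductances $c_{ij}=Er_ir_j$. When $c_{ij}>0$, put $\bar g_{ij}=E\{r_ir_j(g_i-g_j)\}/c_{ij}$. The normal equations are
$$\sum_{i<j:\ c_{ij}>0}c_{ij}(\phi_i-\phi_j)(\bar g_{ij}-a_i+a_j)=0\qquad\text{for all }\phi\in\mathbb R^s.$$

For vertices $l,l'$ in one component, let $\phi$ be the potential of the unit current from $l$ to $l'$. This current runs from higher to lower potential, so it is an average of unit flows along simple paths. Hence $a_l-a_{l'}$ is an average of sums of $\bar g_{ij}$ along simple paths. Each such sum is in turn an average of sums of the form in (2.1). Thus $|a_l-a_{l'}|\le B(g)$.

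Shifting $a$ to have minimum zero on each component makes this true for all $l,l'$. It follows that $B(\psi_g)\le2B(g)$. In particular, $|\psi_g(i,y)-\psi_g(j,y)|\le2B(g)$. Averaging over $j$ with weights $r_j(y)$ gives the supremum bound. □

The next proof is a switching argument of the type used to superpose two matchings. Erasing loops makes the bound depend on $s$ rather than on $n$.

**LEMMA 7.3.** *Fix $y_1,\dots,y_n$, and let $\sigma_k$ be independent labels with laws $r(y_k)$. Let $M(x)$ be the conditional mean of $\sum_kg(\sigma_k,y_k)$ given that the count vector is $x$. If $x$ and $x'=x-e_i+e_j$ both have positive probability, then $|M(x)-M(x')|\le B(g)$.*

**PROOF OF LEMMA 7.3.** Assume $i\ne j$. Draw $\sigma$ and $\sigma'$ independently, conditioned to have counts $x$ and $x'$. For each $k$ with $\sigma_k\ne\sigma_k'$, draw an arc from $\sigma_k$ to $\sigma'_k$, with value $g(\sigma_k,y_k)-g(\sigma'_k,y_k)$. Then $M(x)-M(x')$ is the mean total value of the arcs.

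Condition on the unordered pairs $\{\sigma_k,\sigma'_k\}$. Reversing an arc does not change $r_{\sigma_k}(y_k)r_{\sigma'_k}(y_k)$. So the orientation is uniform among those whose vector of outdegrees minus indegrees is $e_i-e_j$.

At each vertex, pair incoming with outgoing arcs uniformly at random, leaving one outgoing arc unpaired at $i$ and one incoming arc unpaired at $j$. The number of pairings is the same for all admissible orientations. We obtain a uniformly distributed decomposition of the edges into one directed trail from $i$ to $j$ and a collection of directed closed trails. Reversing all the closed trails is an involution, so they contribute zero in mean.

Cut the open trail as follows. Set $i_0=i$. The part up to the last visit to $i_0$ is a closed piece, possibly empty. Unless the trail has ended, its next arc leads to a vertex $i_1$. The part from there to the last visit to $i_1$ is another closed piece, and so on. The connecting arcs form a path through distinct vertices $i_0,i_1,\dots$, ending at $j$.

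Reversing all the closed pieces leaves the cutting points and the connecting arcs unchanged. It is therefore an involution, and these pieces also contribute zero in mean. The connecting arcs have total value at most $B(g)$ in absolute value. □

**LEMMA 7.4.** *Let $p_i=P(I_n=i\mid\mathcal F_n)$. Then $E\sum_ip_i\log\{p_i/r_i(Y_n)\}\le10s/n$.*

**PROOF OF LEMMA 7.4.** Let $N^{(m)}$ be the count vector of the first $m$ observations, and let $\mathcal H_m$ be its conditional entropy given the $Y$'s. The conditional mutual information between $I_m$ and $N^{(m)}$ is $D_m=\mathcal H_m-\mathcal H_{m-1}$. We must bound $D_n$.

By symmetry, $D_m$ is also the conditional mutual information between $I_1$ and $N^{(m)}$. By data processing it is nonincreasing, as in Kaimanovich and Vershik (1983). Since $D_1\le\log s$, assume $n\ge2$ and put $m=\lfloor n/2\rfloor\ge n/3$. Then
$$mD_n\le\mathcal H_{2m}-\mathcal H_m. \tag{7.5}$$

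Let $V_k=\operatorname{diag}r(Y_k)-r(Y_k)r(Y_k)^T$ and $A_m=\mathrm{Id}+\sum_{k\le m}V_k$. Add an independent uniform vector on the unit cube to the counts, and use the fact that a Gaussian law maximizes entropy for given covariance. This gives
$$\mathcal H_{2m}\le\tfrac12E\log\det A_{2m}+\tfrac s2\log(2\pi e). \tag{7.6}$$

For a lower bound, fix the $Y$'s. If $z\in\mathbb C^s$ has all $|z_i|=1$, then $|\sum_ir_i(Y_k)z_i|^2=1-z^*V_kz$. Fourier inversion on the torus, with normalized Haar measure, gives
$$\max_xP(N^{(m)}=x\mid Y_1,\dots,Y_m)\le e^{s/2}\int\exp(-z^*A_mz/2)\,dz.$$

By triangular factorization, $z^*A_mz=\sum_id_i|z_i-b_i|^2$, where $\prod d_i=\det A_m$ and $b_i$ depends only on $z_{i+1},\dots,z_s$. For every complex $b$ we have $|e^{\mathrm it}-b|\ge|\sin(t-\arg b)|$. Together with $|\sin t|\ge2|t|/\pi$ on $[-\pi/2,\pi/2]$, this gives
$$\int\exp(-d_i|z_i-b|^2/2)\,dz_i\le\{\pi/(2d_i)\}^{1/2}.$$
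Integrating $z_1,z_2,\dots$ in turn bounds the largest probability by $(\pi e/2)^{s/2}(\det A_m)^{-1/2}$. Hence
$$\mathcal H_m\ge\tfrac12E\log\det A_m-\tfrac s2\log(\pi e/2). \tag{7.7}$$

Finally, $V_{m+1}\preceq\mathrm{Id}$ implies $A_m^{-1}\preceq2A_{m+1}^{-1}$. Concavity of $\log\det$ and exchangeability give
$$E\log\frac{\det A_{2m}}{\det A_m}\le mE\operatorname{tr}(A_m^{-1}V_{m+1})\le2mE\operatorname{tr}(A_{m+1}^{-1}V_{m+1})\le2s.$$
With (7.5)–(7.7), this yields $D_n\le3(2+\log\pi)s/n\le10s/n$. □

**PROOF OF THEOREM 3.1.** Let $R=E[\sum_k\psi_g(X_k)\mid\mathcal F_n]$. By symmetry, $ER^2=nE\{\psi_g(X_n)R\}$. Define $M$ as in Lemma 7.3, for the function $\psi_g$ and the points $Y_1,\dots,Y_{n-1}$. Then
$$R=\sum_{i:\ p_i>0}p_i\{\psi_g(i,Y_n)+M(N-e_i)\}.$$

Let $M_*$ be the midpoint of the range of $M(N-e_i)$, over those $i$ for which $N-e_i$ has positive probability given $Y_1,\dots,Y_{n-1}$. Lemmas 7.2 and 7.3 give $|R-M_*|\le3B(g)$.

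The variable $M_*$ is a function of $X_1,\dots,X_{n-1}$ and $I_n$ only. Since $E(\psi_g\mid I)=0$, we have $E\{\psi_g(X_n)M_*\}=0$. As $R-M_*$ is $\mathcal F_n$-measurable,
$$ER^2\le3B(g)\,n\,E\big|E\{\psi_g(X_n)\mid\mathcal F_n\}\big|=3B(g)\,n\,E\Big|\sum_i\{p_i-r_i(Y_n)\}\psi_g(i,Y_n)\Big|.$$
By the Cauchy–Schwarz inequality, the last expectation is at most
$$\{EH^2(p,r(Y_n))\}^{1/2}\Big[2E\sum_i\{p_i+r_i(Y_n)\}\psi_g^2(i,Y_n)\Big]^{1/2}.$$
The second factor equals $2(E\psi_g^2)^{1/2}$. Since $H^2$ is bounded by Kullback–Leibler divergence, Lemma 7.4 bounds the first by $(10s/n)^{1/2}$. The result follows from $6\sqrt{10}<20$. □

**LEMMA 7.5.** *Let $P$, $s$ and the bounded function $g$ depend on $n$. Suppose $sB(g)^2\to0$ and $\varsigma_n^2=nE\psi_g^2$ is bounded. Then $U=\sum_k\psi_g(X_k)$ satisfies*
$$\log E(e^U\mid\mathcal F_n)=\varsigma_n^2/2+o_p(1).$$

**PROOF OF LEMMA 7.5.** Put $K(t)=\log E(e^{tU}\mid\mathcal F_n)$. For fixed $t\in[0,1]$, let $dP_t\propto e^{t\psi_g}dP$, with expectation $E_t$ and additive projection $\Pi_t$. Then $K'(t)=E_t(U\mid\mathcal F_n)$. By Lemma 7.2, $dP_t/dP\to1$ uniformly.

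Decompose $\psi_g=\Pi_t\psi_g+\psi^t$, where $\psi^t=g-\Pi_tg$. The numbers $E_t(\psi^t)^2$ and $E\psi_g^2$ are squared distances from $g$ to the same subspace, in norms whose ratio tends to one. So $nE_t(\psi^t)^2$ and $nE_t\psi_g^2$ both equal $\varsigma_n^2+o(1)$. By orthogonality, $nE_t(\Pi_t\psi_g)^2\to0$.

The sum $\sum_k\Pi_t\psi_g(X_k)$ is $\mathcal F_n$-measurable. Under $P_t^n$ it has variance $o(1)$ and mean $nE_t\psi_g=t\varsigma_n^2+o(1)$. Theorem 3.1, applied to $P_t$, shows that $E_t[\sum_k\psi^t(X_k)\mid\mathcal F_n]\to0$ in mean square. Hence $K'(t)-t\varsigma_n^2\to0$ in $P_t^n$-probability.

The same holds under $P^n$, because
$$E_t(dP^n/dP_t^n)^2=(Ee^{t\psi_g}\,Ee^{-t\psi_g})^n=O(1).$$
Since $K(0)=0$ and $K'$ is nondecreasing, upper and lower Riemann sums complete the proof. □

We also use the convexity lemma of Andersen and Gill (1982, Theorem II.1). It states that random convex functions on a Euclidean space that converge pointwise in probability to a finite nonrandom limit converge uniformly in probability on compact sets.

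**PROOF OF THEOREM 5.1.** For an assignment $\sigma$, put $Z(\sigma)=(nJ)^{-1/2}\sum_k\psi(\sigma_k,Y_k)$. Let $Z$ be its value at the observed labels. By Lemma 7.2 the summands are uniformly $O(B_n/\sqrt{n\kappa_n})=o(1)$. Lindeberg's theorem gives $Z\to_dN(0,\mathrm{Id})$.

Because $h-\psi$ is additive,
$$\frac{\pi_{\theta+(nJ)^{-1/2}\tau}(\sigma)}{\pi_\theta(\sigma)}=\exp\{\tau^TZ(\sigma)-K(\tau)\},\qquad K(\tau)=\log E(e^{\tau^TZ}\mid\mathcal F_n). \tag{7.8}$$
Apply Lemma 7.5 to $g=\tau^T(nJ)^{-1/2}h$, whose span is at most $\sqrt d\,|\tau|B_n/\sqrt{n\kappa_n}$. It gives $K(\tau)\to_p|\tau|^2/2$, and the convergence is uniform on compact sets by convexity.

Fix $\varepsilon>0$. With probability tending to one, the concave function $\tau^TZ-K(\tau)$ is larger at $\tau=Z$ than anywhere on the sphere $|\tau-Z|=\varepsilon$. Its maximum is then attained, and only inside that sphere. □

**PROOF OF THEOREM 5.2.** We have $B(g_f)\le4/\lambda_s$ and $Eg_f^2\le1/\lambda_s$. Put $V(\sigma)=n^{-1/2}\sum_k\psi_{g_f}(\sigma_k,Y_k)$, and let $V$ be its observed value. For every $\theta'$,
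$$\frac{N_s}{n\lambda_s}\sqrt n\,\{\tilde G_n(f,\theta')-G(f)\}=\frac1{\sqrt n}\sum_k\Pi g_f(X_k)+\sum_\sigma\pi_{\theta'}(\sigma)V(\sigma). \tag{7.9}$$
Here $N_s/(n\lambda_s)\to_p1$. At $\theta'=\theta$ the last term is $E(V\mid\mathcal F_n)$. By Theorem 3.1 its second moment is $O(\sqrt{s/n})$, which proves A.

For B, Lemma 7.2 gives $\kappa_n\le4B_n^2$, so again $s=o(n)$. It suffices to consider subsequences along which $\operatorname{Cov}(Z,V)=J^{-1/2}E(\psi g_f)$ tends to a limit $b$ and $\operatorname{Var}V$ tends to a limit $v$. Lemma 7.5 and convexity give
$$K(\tau,u):=\log E(e^{\tau^TZ+uV}\mid\mathcal F_n)\to_p\tfrac12|\tau|^2+u\,b^T\tau+\tfrac12vu^2,$$
uniformly on compact sets.

Bounding the derivative in $u$ between difference quotients shows that $\partial_uK(\tau,0)\to_pb^T\tau$, again uniformly on compact sets. By (7.8), the last term of (7.9) at $\theta'=\tilde\theta_n$ equals this derivative at $\tau=(nJ)^{1/2}(\tilde\theta_n-\theta)=Z+o_p(1)$. That term is therefore
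$$b^TZ+o_p(1)=n^{-1/2}E(g_f\psi^T)J^{-1}\sum_k\psi(X_k)+o_p(1).\qquad\square$$

**PROOF OF COROLLARY 5.1.** Under (a), Theorems 5.1 and 5.2 apply along every nondegenerate sequence. Lemma 7.2 gives $\sup|\varphi_f|=o(\sqrt n)$, so Lindeberg's theorem applies to the expansion for $G(f)$. Thus (b) and (c) hold. If (a) fails, Corollary 4.1(i) contradicts (b), and Theorem 4.2 contradicts (c). □

## 8. Discussion and further problems

For log-linear weights with bounded scores, a nondegenerate efficient information describes the attainable precision in every design with $o(n^{1/3})$ samples. With $n^{1/3}\log n$ samples, up to a constant, it no longer guarantees that $\theta$ can be estimated consistently. The failure does not require small samples or the absence of unbiased data. It comes from a long chain of overlapping samples, which makes the information depend on a few rarely observed overlaps elsewhere.

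**PROBLEM 8.1** (The critical window). We have no upper bound matching the growth in Theorem 4.1. In particular, we do not know whether the rate $n^{-1/2}$ is always attainable when $s=O(n^{1/3})$, or whether the factor $\log n$ in Corollary 4.1(iii) can be reduced.

**PROBLEM 8.2** (Other weights and other estimators). The lower bounds apply to any class of models containing the standard designs, and to every estimator. The efficiency theorems are narrower. They use log-linearity and bounded scores, treat functionals of $G$ one at a time, and concern an estimator defined through a permanent. They make no claim about the unconditional maximum likelihood estimator. It would be useful to reach the same threshold for general smooth weights, and with an estimator as easy to compute as that of Gilbert, Lele and Vardi.
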